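# Self-Tuned Group Margins Are Minimax Optimal for Group-Sensitive Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector-scaling loss and its limit, the group-sensitive SVM (GS-SVM), protect small groups by giving them larger margins. We determine how to choose these margins for many groups, and whether any other linear method can do much better. Call the *margin body* of a problem the set of vectors $\boldsymbol\delta$ of group margins that unit-norm classifiers achieve. Up to universal constants and a confidence term, we prove that group errors $\varepsilon_1,\dots,\varepsilon_K$ can be guaranteed from $n_1,\dots,n_K$ examples *if and only if* the margin body contains the nonnegative part of the ellipsoid $\sum_g\varepsilon_gn_g\delta_g^2\le1$. This holds for every margin body, number of groups and degree of imbalance. Necessity holds against every algorithm that outputs a linear classifier. Sufficiency is achieved, for any number of classes, by an interpolating GS-SVM that selects its margins and a working set from the training data. A polynomial-time rule and the unmodified $K$-parameter GS-SVM are each optimal up to one logarithmic factor. In contrast, margins computed from group counts, and the regularized hinge loss with arbitrary group weights, can need order $\sqrt K$ examples per group where order $\log K$ suffice. The criterion also shows that insisting on a linear classifier can cost a factor $K/\log K$ in sample size.

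## 1 Introduction

### 1.1 Motivation

Overparameterized classifiers are often accurate on average and inaccurate on small groups. Reweighting the loss stops helping once the training error reaches zero [BL19, SRKL20]. Kini, Paraskevas, Oymak and Thrampoulidis [KPOT21] showed that multiplying the logits by group-dependent factors does help. Their *vector-scaling (VS) loss* leads to the GS-SVM, which imposes a separate margin $\delta_g$ on each group $g$.

For Gaussian mixtures, they computed the errors of this classifier with two classes or two groups. They found the best margin ratio in closed form for two classes and searched numerically for two groups. Their motivating question was how much can be gained by designing the loss for the interpolating regime. We ask for the limit of that gain:

*Which combinations of group errors can a linear classifier guarantee, by any training method? Does the VS-loss attain all of them, and with which margins?*

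The groups cannot be treated separately. A larger margin for one group increases the norm of the classifier and can harm every other group.

### 1.2 Contributions

- **The error frontier.** We characterize the attainable vectors of group errors by the ellipsoids that fit inside the margin body (Theorems 1 and 2). The constants do not depend on the dimension, the sample sizes, or the numbers of classes and groups. This determines the minimax worst-group error (Corollary 1).

- **Optimal margins without validation data.** The frontier is attained by raising each group's margin until it is large compared with that group's total dual weight. We give a rule that is optimal up to constants, a rule for the unmodified GS-SVM (Theorem 3), and a polynomial-time rule (Theorem 4).

- **Margins versus weights.** Count-based margins, post-hoc threshold shifts and regularized reweighting can all miss the frontier by a factor $\sqrt K/\log K$ (Proposition 1).

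- **The price of linearity.** For unrestricted classifiers, a simplex replaces the ellipsoid. The two criteria can differ by a factor of order $K$, and by no more (Section 6).

### 1.3 Connections to related literature

**Choosing margins:** Uneven margins go back at least to [LZH+02]. Later proposals include $\delta_g\propto n_g^{-1/4}$ [CWG+19], $\delta_g\propto n_g^{-1/2}$ [LJIY22], a cube-root rule for the standard error [CMMZ25], and margins based on feature statistics [ZZC+26]. These rules minimize upper bounds, so they do not rule out better methods. Applied group by group, classical margin bounds need a *box* to fit in the margin body. This can overstate the required sample size by a factor of order $K$.

**Gaussian models and lower bounds:** Precise analyses of margin adjustment in Gaussian models include [KPOT21, LZZ25, MC25]. Wald et al. [WYSC23] construct Gaussian problems on which interpolators with non-vanishing margin are not robust, although another learner is. Our results show that interpolation costs only a constant factor in the worst case over problems with a given margin body. Like theirs, our lower bound uses a random rotation to confine the learner to the span of the data. In a nonparametric setting, [CHH22] proves minimax optimality of undersampling.

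**Multi-group learning:** The guarantees of [TH22, ADHL26, BDH26] are stated in terms of class size or VC dimension. Their predictors are improper and use group membership at test time. Collaborative learning [BHPQ17] lets the learner choose how much data to draw from each group. Here the counts are fixed, the dimension is unbounded, and the output is one linear classifier.

**Techniques:** Bounding leave-one-out errors by dual variables is classical [VC74, JH99]. Lemma 2 is the stable-compression argument of [BHMZ20], in the data-dependent form of [HK21], applied to one group at a time. Greedy working sets appear in [HRZ07]. The upper bound in Proposition 2 combines perceptrons with specialist voting [FSSW97, BL20]. To our knowledge, the ellipsoid criterion, its converse and the tuning rules are new.

## 2 Problem setup

### 2.1 Data model

A *problem* $\mathcal D$ consists of distributions $\mathcal D_1,\dots,\mathcal D_K$ over examples $\xi=(\mathbf x,y)$, with $\mathbf x\in\mathbb R^d$ and $\|\mathbf x\|\le1$. Groups may be classes, sensitive attributes, or pairs of the two. The training set is $S=S_1\cup\dots\cup S_K$, where $S_g$ consists of $n_g\ge1$ independent draws from $\mathcal D_g$. An i.i.d. sample reduces to this model by conditioning on the counts. We write $g_i$ for the group of example $i$. Groups are not observed at test time.

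The margin of a linear classifier on an example is
$$
m_{\mathbf w}(\xi)=y\,\mathbf w^T\mathbf x\quad(y\in\{\pm1\}),\qquad m_{\mathbf w}(\xi)=\min_{c\ne y}\frac{(\mathbf w_y-\mathbf w_c)^T\mathbf x}{\sqrt2}\quad(y\in[k]).
$$
In both cases $m_{\mathbf w}(\xi)=\min_{\mathbf z\in Z(\xi)}\langle\mathbf w,\mathbf z\rangle$ for a finite subset $Z(\xi)$ of the unit ball. A positive margin implies a correct prediction.

### 2.2 Group errors

Let $\mathcal R_g$ be the probability of misclassifying a fresh example from $\mathcal D_g$. A classifier *meets the target* $\boldsymbol\varepsilon$ if $\mathcal R_g\le\varepsilon_g$ for all $g$ simultaneously. Constant targets correspond to the worst-group error. When groups are label–attribute pairs, the worst-group error bounds both the balanced error and the difference of equal opportunity.

### 2.3 Overparameterization and the margin body

For $T\subseteq S$, define the *margin function*
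$$
V_T(\boldsymbol\delta):=\min\big\{\|\mathbf w\|^2:\ m_{\mathbf w}(\xi_i)\ge\delta_{g_i}\text{ for all }i\in T\big\}.\tag{1}
$$
Define $V_{\mathcal D}$ in the same way, with the constraints holding almost surely under each $\mathcal D_g$. A dataset or problem is *separable* if $V(\mathbf 1)<\infty$. In that case $V$ is finite and convex on $\mathbb R^K$, nondecreasing, and positively homogeneous of degree two. The *margin body* is $\mathcal M:=\{\boldsymbol\delta\ge0:V(\boldsymbol\delta)\le1\}$.

**Definition 1.** A vector $\mathbf b\in[1,\infty)^K$ is *admissible* if $V(\boldsymbol\delta)\le\sum_gb_g\delta_g^2$ for all $\boldsymbol\delta\ge0$. For $\mathbf t\in(0,\infty)^K$, let
$$
\Lambda(\mathbf t):=\max_{\boldsymbol\delta\ge0,\ \boldsymbol\delta\ne0}\ \frac{V(\boldsymbol\delta)}{\sum_gt_g\delta_g^2}.\tag{2}
$$

Thus $\Lambda(\mathbf t)\le1$ exactly when $\mathcal M$ contains $\{\boldsymbol\delta\ge0:\sum_gt_g\delta_g^2\le1\}$.

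Let $B_g:=V(\mathbf e_g)\ge1$. This is the cost of giving margin one to group $g$ while keeping all other margins nonnegative. Every admissible $\mathbf b$ satisfies $b_g\ge B_g$. Conversely, $(KB_g)_g$ is admissible: if $\mathbf u_g$ attains $B_g$, take $\mathbf w=\sum_g\delta_g\mathbf u_g$ and apply Cauchy–Schwarz.

**Notation.** We write $T_g=T\cap S_g$, $\mathbf n=(n_1,\dots,n_K)$ and $n_{\min}=\min_gn_g$. Norms are Euclidean and logarithms are natural. The symbol $\asymp$ denotes equality up to universal constants.

## 3 Algorithms

**VS-loss and GS-SVM.** Let $\mathbf w_T(\boldsymbol\delta)$ be the minimizer in (1). The GS-SVM is $\mathbf w_S(\boldsymbol\delta)$. The binary VS-loss is
$$
\sum_i\omega_i\log\big(1+e^{\iota_i}e^{-\Delta_iy_i\mathbf w^T\mathbf x_i}\big).
$$
On separable data, its norm-constrained minimizers converge in direction to the minimum-norm classifier with margins $1/\Delta_i$, for any $\omega_i>0$ and $\iota_i$ [KPOT21, Theorem 3]. Tuning the loss therefore amounts to choosing margins. We give three rules. Ties are broken lexicographically.

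**Rule A (margins and a working set).** Given $\mathbf b$ admissible for $S$, output $\mathbf w_T(\boldsymbol\delta)$, where $(T,\boldsymbol\delta)$ *maximizes*
$$
V_T(\boldsymbol\delta)-\sum_g\Big(2b_g+\frac{|T_g|}4\Big)\delta_g^2\qquad\text{over }T\subseteq S,\ \ \delta_g\ge b_g^{-1/2}.\tag{3}
$$

**Rule B (margins only).** Given $\mathbf b$ admissible for $S$, output $\mathbf w_S(\boldsymbol\delta)$, where $\boldsymbol\delta$ maximizes
$$
V_S(\boldsymbol\delta)-2\sum_gb_g\delta_g^2\qquad\text{over }\delta_g\in\{2^lb_g^{-1/2}:l=0,1,2,\dots\}.\tag{4}
$$
Both objectives are continuous in $\boldsymbol\delta$ and at most $-\sum_gb_g\delta_g^2$, so the maxima exist.

**Rule C (greedy).** Given $\mathbf t\in(0,\infty)^K$, run one round for each $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, where $\lambda_0=1/\min_gt_g$. A round starts with $\mathbf b=\lambda\mathbf t$, $T=\emptyset$ and $\delta_g=b_g^{-1/2}$, and repeats these steps.

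1. If $V_T(\boldsymbol\delta)>\sum_gb_g\delta_g^2$, go to the next round.
2. If $\mathbf w_T(\boldsymbol\delta)$ has margin at least $\delta_{g_i}/2$ on every $i\in S$, output it and stop.
3. Otherwise add the first violating example $i$ to $T$, and multiply $\delta_{g_i}^2$ by $1+1/(8b_{g_i})$.

The outputs of Rules A and C have margin at least $\delta_{g_i}/2$ on every training example (see Appendix B). Each is therefore the minimum-norm classifier on the whole of $S$ with margins $\delta_g$ on $T_g$ and $\delta_g/2$ on $S_g\setminus T_g$. So these two rules correspond to a VS-loss with two values of $\Delta$ per group, while Rule B uses one.

**Why the rules work.** Let $\alpha_i$ be the dual variables of (1), and let $A_g$ be their sum over group $g$. An example can be a leave-one-out error only if $\alpha_i\ge\delta_{g_i}$. Hence group $g$ has at most $A_g/\delta_g$ such errors. Since $2\mathbf A$ is a subgradient of $V$, maximizing (3) or (4) raises $\delta_g$ until $A_g=O(b_g\delta_g)$. This may force other groups to raise their margins in turn. Admissibility guarantees that the escalation stops.

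## 4 Motivational examples

In both examples $K\ge2$ and every group has $n_0$ training examples. The label $y$ is uniform on $\{\pm1\}$, and $\mathbf x=y\mathbf z$ with $\mathbf z$ independent of $y$.

### 4.1 Counts and weights are not enough

Take orthonormal vectors $\mathbf e_j,\mathbf e'_j$, and let $\mathbf f$ be uniform over $10n_0$ further orthonormal vectors. Put $\mathbf v=(K-1)^{-1/2}\sum_{j<K}\mathbf e_j$.

- In group $j<K$, $\mathbf z$ equals $\mathbf z_j^{\pm}=(\mathbf e_j\pm2\mathbf e_j')/\sqrt5$, with the plus sign having probability $9/10$.
- In group $K$, $\mathbf z=(\mathbf e_K-\mathbf v+\mathbf f)/\sqrt3$.

The feature $\mathbf v$ helps the first $K-1$ groups and misleads the last one.

The classifier with coordinate $\sqrt5\delta_j$ on $\mathbf e_j$ for $j<K$, and $\sqrt3\delta_K+\sqrt5\sum_{j<K}\delta_j/\sqrt{K-1}$ on $\mathbf e_K$, has margins $\boldsymbol\delta$. Its squared norm is at most $13\|\boldsymbol\delta\|^2$, so $b_g=13$ is admissible. By Theorem 1 below, Rule A has worst-group error $O(\log K/n_0)$. The usual remedies need $n_0$ of order $\sqrt K$.

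**Proposition 1 (Failure of counts and weights).** *Suppose $\kappa:=\sqrt{K-1}/n_0\ge6$. With probability at least $1-Ke^{-n_0/113}$, all of the following classifiers have worst-group error at least $1/20$, even after an arbitrary intercept is added:*

1. *the GS-SVM with any positive margins such that $\delta_K=\min_g\delta_g$, trained on any subsample that meets every group;*
2. *the minimizer of $\frac12\|\mathbf w\|^2+\sum_i\omega_{g_i}\ell(m_{\mathbf w}(\xi_i))$, where $\ell$ is the hinge or squared hinge loss and $\boldsymbol\omega\ge0$ is arbitrary;*
3. *the same minimizer for the logistic loss, provided $\max_g\omega_g\le e^{\kappa/4}\min_g\omega_g$.*

Item 1 covers every deterministic rule that computes margins from counts, because the hard group can be placed wherever the margin is smallest. The weights in items 2 and 3 may depend on the data, and their scale absorbs the ridge parameter. In particular, item 2 covers regularized group DRO [SKHL19] with these two losses.

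### 4.2 Groups that are easy separately but not together

Let $\mathbf v_1,\dots,\mathbf v_K$ be unit vectors with pairwise inner products $-1/(K-1)$, and let $\mathbf e$ be a unit vector orthogonal to them. Group $g$ has $\mathbf z=\mathbf z_g:=(\mathbf v_g+\mathbf e/K)/\sqrt2$.

The vector $\sqrt2\big(\mathbf v_g+\frac K{K-1}\mathbf e\big)$ has margin at least one on group $g$ and zero on the others, so $B_g\le10$. On the other hand, $\sum_g\mathbf z_g=\mathbf e/\sqrt2$. Hence $V(\mathbf 1)\ge2K^2$ and $\Lambda(\mathbf n)\ge2K/n_0$. In Section 6 we show that this margin body is hard for linear classifiers and easy for nonlinear ones.

## 5 The error frontier of linear classifiers

### 5.1 Achievability

**Theorem 1 (Self-tuned GS-SVM).** *Fix any problem, any $\mathbf b\in[1,\infty)^K$ and any $\eta\in(0,1)$. With probability at least $1-\eta$, if $\mathbf b$ is admissible for $S$, then the output of Rule A has zero training error and satisfies*
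$$
\mathcal R_g\le\frac{72\,b_g+4\log(K/\eta)}{n_g}\qquad\text{for all }g\in[K].
$$

Only the training set needs to be separable, so the population may be noisy. The proof is in Appendix B.

### 5.2 Converse

**Theorem 2 (No linear learner does better).** *There is a universal constant $C_0$ with the following property. Let $V$ be the margin function of any separable problem with $K$ groups, and define $\Lambda$ by (2). Suppose that $\varepsilon_g\le1/24$ and $t_g:=\varepsilon_gn_g\ge\log(2K)$ for all $g$, that $d\ge C_0\sum_gt_g$, and that*
$$\Lambda(\mathbf t)\ge C_0.$$
*Then for every randomized learner that outputs a linear classifier on $\mathbb R^d$, with or without an intercept, there is a binary problem with $V_{\mathcal D}\le3V$ on which*
$$
\mathbb P\{\mathcal R_g>\varepsilon_g\text{ for some }g\}\ge0.49.
$$

The learner may use any loss, regularizer, resampling or post-processing, and it need not interpolate.

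The hard problem is built from the maximizer of (2). At that point the dual weights satisfy $A_g=\Lambda(\mathbf t)\,t_g\delta_g$. This is the same balance between dual weight and margin that the tuning rules enforce, which explains why the bounds match. The proof is in Appendix C.

### 5.3 The minimax error

Fix $V$ as in Theorem 2. Let $\mathcal P_V$ be the family of all problems, in all dimensions, with $V_{\mathcal D}\le3V$. Call a target *attainable* if some linear learner meets it with probability at least $2/3$ on every problem in $\mathcal P_V$.

**Corollary 1 (Ellipsoid criterion).** *Suppose $8\log(3K)/n_g\le\varepsilon_g\le1/24$ for all $g$, and let $t_g=\varepsilon_gn_g$.*

1. *If $\Lambda(\mathbf t)\le1/432$, then Rule A with $\mathbf b=\mathbf t/144$ attains $\boldsymbol\varepsilon$.*
2. *If $\Lambda(\mathbf t)\ge C_0$, then $\boldsymbol\varepsilon$ is not attainable.*

*Moreover, for every $\mathbf n$, the infimum $\varepsilon_\star$ of the attainable worst-group errors satisfies*
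$$
\varepsilon_\star+\frac{\log 2K}{n_{\min}}\ \asymp\ \min\Big\{1,\ \max_{\boldsymbol\delta\ge0,\,\boldsymbol\delta\neq0}\frac{V(\boldsymbol\delta)}{\sum_gn_g\delta_g^2}\Big\}+\frac{\log2K}{n_{\min}}.
$$

*Proof.* In case 1, $\mathbf t/144$ is admissible throughout $\mathcal P_V$, and Theorem 1 applies with $\eta=1/3$. Case 2 is Theorem 2.

For the upper bound on $\varepsilon_\star$, apply Theorem 1 with $\mathbf b=3\Lambda(\mathbf n)\mathbf n$. For the lower bound, let $\varepsilon=\min\{\Lambda(\mathbf n)/C_0,1/24\}$. Then $\Lambda(\varepsilon\mathbf n)\ge C_0$. So either $\varepsilon<\log(2K)/n_{\min}$, or Theorem 2 gives $\varepsilon_\star\ge\varepsilon$. ∎

In case 1 the learner needs to know only the target, not $V$.

### 5.4 The unmodified GS-SVM, and efficient tuning

The working set can be dropped at the cost of one logarithm. The next result concerns exactly the family of [KPOT21]: one margin per group, imposed on all the data.

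**Theorem 3 (One margin per group).** *If $\mathbf b$ is admissible for $\mathcal D$, then with probability at least $1-\eta$ the output of Rule B satisfies*
$$
\mathcal R_g\le\frac{74\,b_g\log(2K/\eta)}{n_g}\qquad\text{for all }g.
$$

All $K$ margins depend on the examples of group $g$, so a union bound over them would cost order $K/n_g$. The proof in Appendix D avoids this by a direct count.

Rules A and B involve global maximization. Rule C does not, and it also adapts to the unknown difficulty of the problem. Let $\Lambda_S$ denote (2) for $V=V_S$.

**Theorem 4 (Polynomial time).** *Fix any problem and any $\mathbf t\in(0,\infty)^K$. On separable $S$, Rule C solves at most $(|S|+1)\big(2+\log_2(\Lambda_S(\mathbf t)\min_gt_g)\big)$ SVM problems. With probability at least $1-\eta$, if $S$ is separable, its output satisfies*
$$
\mathcal R_g\le\frac{400\,\Lambda_S(\mathbf t)\,t_g\log(2K)+4\log(K/\eta)}{n_g}\qquad\text{for all }g.
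$$

With $\mathbf t=\mathbf n$, Rule C has no free parameter. It comes within a factor $O(\log2K)$ of the rate in Corollary 1 for all margin bodies at once.

## 6 Nonlinear classifiers

**Proposition 2 (Unrestricted learners).** *For binary labels, there is a nonlinear learner such that, with probability at least $1-\eta$, if $S$ is separable then*
$$
\mathcal R_g\le\frac{99\,V_S(\mathbf e_g)+31\log(K/\eta)}{n_g}\qquad\text{for all }g.
$$
*Conversely, for every $V$ as in Theorem 2, every $g$ and every learner, some binary problem in $\mathcal P_V$ gives $\mathcal R_g>\min\{1/10,\,B_g/(200n_g)\}$ with probability greater than $1/3$.*

With $t_g=\varepsilon_gn_g$, and up to constants and confidence terms, the results can be summarized as follows.

| Set of $\boldsymbol\delta\ge0$ that must fit in $\mathcal M$ | Role |
|---|---|
| Box: $\max_g\sqrt{t_g}\,\delta_g\le1$ | Required by classical margin bounds |
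| Ellipsoid: $\sum_gt_g\delta_g^2\le1$ | Necessary and sufficient for linear classifiers |
| Simplex: $\sum_g\sqrt{t_g}\,\delta_g\le1$ | Necessary and sufficient for arbitrary binary classifiers |

Both gaps can be of order $K$. In Section 4.1, every $\boldsymbol\delta\in\mathcal M$ has $\sum_{j<K}\delta_j^2\le1$. So the box needs $\max_gt_g\ge K-1$, while the ellipsoid fits with $t_g=13$.

For the second gap, take $V$ from Section 4.2, with $K$ large and $\varepsilon\le1/24$. Every problem in $\mathcal P_V$ has a perfect linear classifier. Nevertheless, on the binary problems in $\mathcal P_V$, linear learners need $\Omega(K/\varepsilon)$ examples per group to reach worst-group error $\varepsilon$. A nonlinear learner needs only $O(\log K/\varepsilon)$.

## 7 Future work

Three questions remain. First, our optimal constants require a working set and global maximization. We do not know whether one polynomial-time rule with one margin per group attains them. Second, Theorem 2 concerns all groups simultaneously. Averaged criteria allow a learner to sacrifice a few groups and may have a different frontier. Third, our optimality is in the worst case over a margin body. For particular distributions, such as Gaussian mixtures, much smaller errors are possible, and it would be useful to know how the tuning rules behave there.

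## A Preliminaries

### A.1 Sensitivity of the margin function

Let $T$ be separable and let $\mathbf w=\mathbf w_T(\boldsymbol\delta)$. Collect the KKT multipliers that belong to each example. This gives $\alpha_i\ge0$ and $\mathbf z_i\in\operatorname{conv}Z(\xi_i)$ such that
$$
\mathbf w=\sum_{i\in T}\alpha_i\mathbf z_i,\qquad\langle\mathbf w,\mathbf z_i\rangle=\delta_{g_i}\ \text{ whenever }\alpha_i>0.\tag{5}
$$
Write $\alpha(U)=\sum_{i\in U}\alpha_i$ and $A_g=\alpha(T_g)$. Then $\|\mathbf w\|^2=\sum_gA_g\delta_g$.

**Lemma 1.** *For every additional example $i$, every $U\subseteq T$ and every $\boldsymbol\delta'$:*

- *(a) $V_{T\cup\{i\}}(\boldsymbol\delta)\ge V_T(\boldsymbol\delta)+(\delta_{g_i}-m_{\mathbf w}(\xi_i))_+^2$;*
- *(b) $V_{T\setminus U}(\boldsymbol\delta)\ge V_T(\boldsymbol\delta)-\alpha(U)^2$;*
- *(c) $V_T(\boldsymbol\delta')\ge V_T(\boldsymbol\delta)+2\sum_gA_g(\delta_g'-\delta_g)$.*

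*Proof.* In each case let $\mathbf w'$ be feasible for the problem on the left.

(a) Since $\mathbf w$ is the minimum-norm point of a convex set containing $\mathbf w'$, we have $\|\mathbf w'\|^2\ge\|\mathbf w\|^2+\|\mathbf w'-\mathbf w\|^2$. The margin is 1-Lipschitz in $\mathbf w$, so $\|\mathbf w'-\mathbf w\|\ge\delta_{g_i}-m_{\mathbf w}(\xi_i)$.

(b) Let $\mathbf u=\sum_{i\in U}\alpha_i\mathbf z_i$, so that $\|\mathbf u\|\le\alpha(U)$. By (5), $\langle\mathbf w',\mathbf w-\mathbf u\rangle\ge\langle\mathbf w,\mathbf w-\mathbf u\rangle$. Therefore
$$\|\mathbf w'\|^2\ge2\langle\mathbf w',\mathbf w-\mathbf u\rangle-\|\mathbf w-\mathbf u\|^2\ge\|\mathbf w\|^2-\|\mathbf u\|^2.$$

(c) We have $\|\mathbf w'\|^2\ge2\langle\mathbf w',\mathbf w\rangle-\|\mathbf w\|^2\ge2\sum_gA_g\delta'_g-\|\mathbf w\|^2$. Now use $\|\mathbf w\|^2=\sum_gA_g\delta_g$. ∎

### A.2 Stable compression, one group at a time

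**Lemma 2.** *Let $\mathcal F$ be a family of datasets closed under deleting examples. Suppose a deterministic rule maps each $S\in\mathcal F$ to a classifier and a subset $T\subseteq S$. Suppose also that the examples outside $T$ are classified correctly, and that deleting any set of them leaves the classifier unchanged. Then, with probability at least $1-\eta$, either $S\notin\mathcal F$ or*
$$
\mathcal R_g\le\frac{9\max\{|T_g|,1\}+4\log(K/\eta)}{n_g}\qquad\text{for all }g.
$$

*Proof.* Fix $g$ and an integer $1\le s\le n_g/2$. Put $\epsilon_s=4(s\log8+\log(K/\eta))/n_g$. Split the indices of $S_g$ into $2s$ fixed blocks, each of size at least $n_g/(4s)$.

There are at most $4^s$ ways to delete $s$ blocks. For each of them, the remaining data are independent of the deleted examples, of which there are at least $n_g/4$. Consider the event that the remaining data lie in $\mathcal F$ and give a classifier that has $\mathcal R_g>\epsilon_s$ but is correct on all deleted examples. Its probability is at most $e^{-\epsilon_sn_g/4}=8^{-s}\eta/K$. Summing over deletions, $s$ and $g$ gives at most $\eta$.

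Suppose none of these events occurs and $S\in\mathcal F$. Let $s=\max\{|T_g|,1\}$. If $s>n_g/2$, the claimed bound exceeds one. Otherwise some $s$ blocks avoid $T_g$. Deleting them leaves the classifier unchanged, and it is correct on them. Hence $\mathcal R_g\le\epsilon_s$, and $4\log 8<9$. ∎

### A.3 Intercepts

Suppose $\mathbf x=y\mathbf z$, with $y$ uniform and independent of $\mathbf z$. If $\langle\mathbf w,\mathbf z\rangle\le0$, no threshold on $\mathbf w^T\mathbf x$ labels $\mathbf z$ positive and $-\mathbf z$ negative. So, for every intercept,
$$
\mathcal R_g\ge\tfrac12\,\mathbb P_g\{\langle\mathbf w,\mathbf z\rangle\le0\}.\tag{6}
$$

## B Working-set rules

### B.1 Proof of Theorem 1

Let $(T,\boldsymbol\delta)$ be the selected maximizer of (3), with classifier $\mathbf w$ and multipliers $\alpha_i$. We compare it with three kinds of competitor.

*Adding an example.* Let $i\in S_g\setminus T$. Optimality gives $V_{T\cup\{i\}}(\boldsymbol\delta)-V_T(\boldsymbol\delta)\le\delta_g^2/4$. By Lemma 1(a), $m_{\mathbf w}(\xi_i)\ge\delta_g/2$. In particular, the training error is zero.

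*Removing an example.* Let $i\in T_g$. Optimality gives $V_T(\boldsymbol\delta)-V_{T\setminus\{i\}}(\boldsymbol\delta)\ge\delta_g^2/4$. By Lemma 1(b), $\alpha_i\ge\delta_g/2$. Hence $A_g\ge|T_g|\delta_g/2$.

*Raising a margin.* Replace $\delta_g$ by $\delta_g+s$ with $s>0$. Optimality and Lemma 1(c) give
$$2sA_g\le\big(2b_g+|T_g|/4\big)(2s\delta_g+s^2).$$
Letting $s\downarrow0$ yields $A_g\le(2b_g+|T_g|/4)\delta_g$.

The two bounds on $A_g$ imply $|T_g|\le8b_g$.

Finally, the datasets for which $\mathbf b$ is admissible form a family closed under deletion. Deleting examples outside $T$ only removes competitors from (3), and it preserves the lexicographic order of the others. The output is therefore unchanged, and Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 4

Consider one round, and note that $b_g\ge1$. Let $P=\sum_gb_g\delta_g^2$. Initially $P=K$ and $V_T(\boldsymbol\delta)=0$.

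Suppose step 3 selects an example of group $g$, whose current margin is $\delta_g$. Then $P$ increases by $\delta_g^2/8$. By Lemma 1(a) and monotonicity in $\boldsymbol\delta$, $V_T(\boldsymbol\delta)$ increases by at least $\delta_g^2/4$. Thus $V_T(\boldsymbol\delta)\ge2(P-K)$ throughout the round.

Whenever the algorithm gets past step 1, we also have $V_T(\boldsymbol\delta)\le P$. Hence $P\le2K$, and
$$
\Big(1+\frac1{8b_g}\Big)^{|T_g|}=b_g\delta_g^2\le2K.
$$
Since $\log(1+1/(8b_g))\ge1/(9b_g)$, the round selects at most $9b_g\log(2K)+1\le11b_g\log(2K)$ examples of group $g$. No example is selected twice in a round, so the round solves at most $|S|+1$ SVM problems.

A round with $\lambda\ge\Lambda_S(\mathbf t)$ is never abandoned. Also $\lambda_0\le\Lambda_S(\mathbf t)$, because $V_S(\mathbf e_g)\ge1$. So the last value of $\lambda$ is below $2\Lambda_S(\mathbf t)$, which bounds the number of rounds. The values of $\lambda$ sum to less than $4\Lambda_S(\mathbf t)$, so at most $44\Lambda_S(\mathbf t)t_g\log(2K)$ examples of group $g$ are ever selected.

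With $\mathbf t$ fixed, deleting examples that are never selected leaves the entire run unchanged. Apply Lemma 2, with $\mathcal F$ the family of separable datasets. ∎

## C Proof of Theorem 2

### C.1 The extremal margins

Consider the problem that defines $V$. Let $\mathcal K_g$ be the closed convex hull of the sets $Z(\xi)$, as $\xi$ ranges over the support of group $g$. This is a compact subset of the unit ball, and
$$
V(\boldsymbol\delta)=\min\Big\{\|\mathbf w\|^2:\ \min_{\mathbf z\in\mathcal K_g}\langle\mathbf w,\mathbf z\rangle\ge\delta_g\text{ for all }g\Big\}.
$$
Write $\Lambda=\Lambda(\mathbf t)$. Let $\boldsymbol\delta^*$ attain the maximum in (2), and let $\mathbf w^*$ attain $V(\boldsymbol\delta^*)$.

Separability gives Slater's condition. The KKT conditions therefore give $A_g\ge0$ and $\mathbf z_g\in\mathcal K_g$ with $\mathbf w^*=\sum_gA_g\mathbf z_g$, and with $\langle\mathbf w^*,\mathbf z_g\rangle=\delta_g^*$ whenever $A_g>0$. As in Lemma 1(c), every $\boldsymbol\delta\ge0$ satisfies
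$$
\Lambda\sum_gt_g\delta_g^2\ \ge\ V(\boldsymbol\delta)\ \ge\ \Lambda\sum_gt_g(\delta^*_g)^2+2\sum_gA_g(\delta_g-\delta_g^*).
$$
So $\boldsymbol\delta^*$ minimizes $\sum_g(\Lambda t_g\delta_g^2-2A_g\delta_g)$ over $\boldsymbol\delta\ge0$. This forces $A_g=\Lambda t_g\delta_g^*$. With $I=\{g:\delta^*_g>0\}$, which is nonempty, we obtain
$$
\mathbf w^*=\Lambda\sum_{g\in I}t_g\delta_g^*\,\mathbf z_g,\qquad\langle\mathbf w^*,\mathbf z_g\rangle=\delta_g^*\quad(g\in I).\tag{7}
$$

### C.2 The hard problem

We use the following case of [Ver18, Theorem 4.6.1]. There is a universal $C_1$ such that a $D\times M$ matrix of independent uniform signs has smallest singular value at least $\sqrt D-C_1(\sqrt M+u)$, with probability at least $1-2e^{-u^2}$. Put
$$C_2=\lceil16C_1^2\rceil,\qquad M_g=\lceil48t_g\rceil\le50t_g,\qquad d_g=C_2M_g.$$

Inside $\mathbb R^d$, choose the following mutually orthogonal objects:

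- an isometric copy of $H_0=\operatorname{span}\{\mathbf z_g:g\in I\}$;
- a unit vector $\mathbf e_0$;
- a copy $H_g$ of $\mathbb R^{d_g}$ for each $g\in I$.

They need at most $K+1+50C_2\sum_gt_g$ dimensions. Since $t_g\ge\log2$, this is at most $d$ when $C_0$ is large enough.

For $g\notin I$, let $\mathbf z=\mathbf e_0$. For $g\in I$, let
$$
\mathbf z=\begin{cases}\big(\mathbf z_g+\boldsymbol\sigma/\sqrt{d_g}\big)/\sqrt2&\text{with probability }24\varepsilon_g,\\ \mathbf e_0&\text{otherwise,}\end{cases}
$$
where $\boldsymbol\sigma$ is a uniform sign vector in $H_g$. Call examples of the first kind *hard*. For an orthogonal matrix $\mathbf O$, the problem $\mathcal D^{\mathbf O}$ has a uniform label $y$ and features $\mathbf x=y\mathbf O\mathbf z$.

To bound its margin function, let $\mathbf u$ be the projection onto $H_0$ of a minimizer for $V(\boldsymbol\delta)$. The classifier $\mathbf O\big(\sqrt2\,\mathbf u+(\max_g\delta_g)\mathbf e_0\big)$ has margins at least $\boldsymbol\delta$. Its squared norm is at most $2V(\boldsymbol\delta)+\max_g\delta_g^2\le3V(\boldsymbol\delta)$.

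### C.3 A convex set containing all successful classifiers

For $\mathbf v\in\mathbb R^d$, let $\mathbf v_g$ be its component in $H_g$. The set
$$
\mathcal C=\Big\{\mathbf v:\ \langle\mathbf v,\mathbf z_g\rangle>\frac{\|\mathbf v_g\|}{2\sqrt{d_g}}\ \text{ for all }g\in I\Big\}
$$
is convex. We claim that a classifier $\mathbf w$ misses the target whenever $\mathbf v=\mathbf O^T\mathbf w\notin\mathcal C$.

Suppose the inequality fails for $g$. The variable $X=\langle\mathbf v_g,\boldsymbol\sigma\rangle$ is symmetric, with $\mathbb EX^2=\|\mathbf v_g\|^2$ and $\mathbb EX^4\le3\|\mathbf v_g\|^4$. By the Paley–Zygmund inequality, $\mathbb P\{X\le-\|\mathbf v_g\|/2\}\ge3/32$. This also holds when $\mathbf v_g=0$. On that event, a hard example has $\langle\mathbf v,\mathbf z\rangle\le0$. By (6),
$$\mathcal R_g\ge\tfrac12\cdot24\varepsilon_g\cdot\tfrac3{32}>\varepsilon_g.$$

### C.4 The span of the data avoids this set

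For each $g\in I$, draw an infinite sequence of sign vectors in advance, and assign them to the hard training examples in order. Let $\mathcal E$ be the event that, for all $g\in I$:

- group $g$ has at most $M_g$ hard training examples;
- the matrix of its first $M_g$ sign vectors has smallest singular value at least $\sqrt{d_g}/2$.

The number of hard examples has mean $24t_g$. By the Chernoff bound, the first condition fails with probability at most $e^{-8t_g}$. Taking $u=\sqrt{M_g}$, the second fails with probability at most $2e^{-M_g}$. Hence $\mathbb P(\mathcal E)\ge1-3K(2K)^{-8}\ge0.98$.

Let $\mathcal L$ be the span of the unrotated training vectors $\mathbf z$. We show that $\mathcal L\cap\mathcal C=\emptyset$ on $\mathcal E$. Any $\mathbf v\in\mathcal L$ has the form
$$
\mathbf v=\beta_0\mathbf e_0+\sum_{g\in I}\sum_{i\le M_g}\beta_{g,i}\big(\mathbf z_g+\boldsymbol\sigma_{g,i}/\sqrt{d_g}\big).
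$$
Put $c_g=\sum_i\beta_{g,i}$. On $\mathcal E$ we have $\|\mathbf v_g\|\ge\|\boldsymbol\beta_g\|/2\ge|c_g|/(2\sqrt{M_g})$.

Take $C_0\ge200\sqrt{C_2}$. If $\mathbf v\in\mathcal C$, then every $g\in I$ satisfies
$$
\langle\mathbf v,\mathbf z_g\rangle>\frac{|c_g|}{4\sqrt{C_2}\,M_g}\ge\frac{|c_g|}{C_0t_g}.
$$
Now compute $\langle\mathbf v,\mathbf w^*\rangle$ from each of the two identities in (7):
$$
\sum_{g\in I}c_g\delta_g^*=\langle\mathbf v,\mathbf w^*\rangle=\Lambda\sum_{g\in I}t_g\delta_g^*\langle\mathbf v,\mathbf z_g\rangle>\frac\Lambda{C_0}\sum_{g\in I}|c_g|\delta_g^*.
$$
This contradicts $\Lambda\ge C_0$.

### C.5 Leaving the span does not help

Draw $\mathbf O$ from the Haar measure. Condition on the unrotated sample, the sign vectors, the labels and the learner's randomness, and assume $\mathcal E$ holds. Let $\mathbf J$ be the reflection that fixes $\mathcal L$ and negates $\mathcal L^\perp$.

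The matrices $\mathbf O$ and $\mathbf O\mathbf J$ have the same law. They also produce the same training set, and hence the same output $\mathbf w$. So $\mathbf v=\mathbf O^T\mathbf w$ and $\mathbf J\mathbf v$ have the same conditional law.

Their midpoint lies in $\mathcal L$. Since $\mathcal C$ is convex and avoids $\mathcal L$, at most one of them lies in $\mathcal C$. Thus $\mathbf v\notin\mathcal C$ with conditional probability at least $1/2$.

By Section C.3, the learner misses the target with probability at least $0.49$, averaged over $\mathbf O$. The same bound therefore holds for some fixed $\mathbf O$. ∎

## D Proof of Theorem 3

Fix a group $g$ and an integer $r\ge1$. Form $\bar S$ by adding $r$ fresh examples from $\mathcal D_g$ to $S$. Almost surely, $\mathbf b$ is admissible for $\bar S$ and all its subsets.

Call an $r$-element set $Q\subseteq\bar S_g$ *bad* if Rule B, run on $\bar S\setminus Q$, misclassifies every example in $Q$. By exchangeability,
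$$
\mathbb E\,\mathcal R_g^r=\mathbb E[\#\text{bad sets}]\Big/\binom{n_g+r}r.\tag{8}
$$
We bound the number of bad sets deterministically.

**Levels.** Let $s_l=2^lb_g^{-1/2}$. For $U\subseteq\bar S_g$, let $F_l(U)$ be the maximum of (4) on the data $\bar S\setminus U$, subject to $\delta_g=s_l$. Let $F(U)=\max_lF_l(U)$. Admissibility gives $F_l(U)\le-4^l$, and the smallest grid point gives $F(U)\ge-2K$.

For a bad set $Q$ and $U\subsetneq Q$, define
$$
l(U,Q)=\max\{l:\ F_l(U)\ge F(Q)+s_l^2\}.
$$
This set of levels is nonempty. To see this, take the margins selected on $\bar S\setminus Q$. Every example of $Q\setminus U$ has nonpositive margin under the resulting classifier. By Lemma 1(a), restoring these examples raises the objective by at least $\delta_g^2$.

The bounds on $F_l$ and $F$ show that $l(U,Q)\le L:=\lfloor\log_4(2K)\rfloor$. Moreover, $F_l(U)$ does not increase as $U$ grows, so neither does $l(U,Q)$.

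**The multipliers put weight on every bad set.** For each pair $(U,l)$, fix margins attaining $F_l(U)$ and multipliers as in (5). These choices do not depend on $Q$. Let $p_{U,l}(i)=\alpha_i/A_g$ for $i\in\bar S_g\setminus U$, with $p_{U,l}=0$ if $A_g=0$.

Now take $l=l(U,Q)$. At the fixed margins, the objective on $\bar S\setminus Q$ is at most $F(Q)$. So Lemma 1(b) gives
$$\alpha(Q\setminus U)^2\ge F_l(U)-F(Q)\ge s_l^2.$$
Next, double $\delta_g$. Lemma 1(c) and the maximality of $l$ give
$$
F_l(U)+2A_gs_l-6b_gs_l^2\ \le\ F_{l+1}(U)\ <\ F(Q)+4s_l^2\ \le\ F_l(U)+3s_l^2.
$$
Hence $A_g\le\frac92b_gs_l$. Together these bounds give
$$
p_{U,\,l(U,Q)}(Q\setminus U)\ge\frac2{9b_g}.\tag{9}
$$

**Counting.** For an ordering $(i_1,\dots,i_r)$ of a bad set $Q$, let $U_j=\{i_1,\dots,i_j\}$ and $l_j=l(U_{j-1},Q)$. Give the ordering the weight $\prod_{j=1}^rp_{U_{j-1},l_j}(i_j)$. Sum over $i_r$, then $i_{r-1}$, and so on, using (9) each time. This shows that the orderings of each bad set have total weight at least $(2/(9b_g))^r$.

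On the other hand, fix a sequence $(l_1,\dots,l_r)$. The same products, summed over all tuples of distinct indices, total at most one. Only nonincreasing sequences in $\{0,\dots,L\}$ occur, and there are $\binom{r+L}r\le2^r\sqrt{2K}$ of them. So there are at most $\sqrt{2K}\,(9b_g)^r$ bad sets.

By (8),
$$\mathbb E\,\mathcal R_g^r\le\sqrt{2K}\,\Big(\frac{9b_gr}{n_g}\Big)^r.$$
Take $r=\lceil\frac32\log(2K/\eta)\rceil\le3\log(2K/\eta)$. Markov's inequality gives
$$\mathbb P\{\mathcal R_g>9e\,b_gr/n_g\}\le\sqrt{2K}\,e^{-r}\le\eta/K.$$
A union bound over $g$ finishes the proof, since $27e<74$. ∎

## E Proofs of the comparisons

### E.1 Proof of Proposition 1

Let $n_j^\pm$ count the copies of $\mathbf z_j^\pm$ in the training set. By Hoeffding's inequality, $n_j^+\ge5n_j^-$ for all $j<K$ with the stated probability. We work on this event.

By the optimality conditions, each listed classifier has the form
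$$
\mathbf w=\sum_{j<K}(a_j^+\mathbf z_j^++a_j^-\mathbf z_j^-)+\sum_{\mathbf f}\alpha_{\mathbf f}(\mathbf e_K-\mathbf v+\mathbf f).
$$
The coefficients are nonnegative, and the second sum runs over the distinct observed $\mathbf f$. Let $A=\sum_{\mathbf f}\alpha_{\mathbf f}$, $s_j^\pm=\langle\mathbf w,\mathbf z_j^\pm\rangle$ and $\tau=\min_{j<K}\langle\mathbf w,\mathbf e_j\rangle$. Then
$$
\langle\mathbf w,\mathbf e_j\rangle=\frac{\sqrt5}2(s_j^++s_j^-)=\frac{a_j^++a_j^-}{\sqrt5}-\frac A{\sqrt{K-1}},\qquad\langle\mathbf w,\mathbf e'_j\rangle=\frac{2(a_j^+-a_j^-)}{\sqrt5}.\tag{10}
$$

Suppose the worst-group error is below $1/20$. By (6), all $s_j^\pm$ are positive, so $\tau>0$. The unobserved $\mathbf f$ have total probability at least $9/10$, and they share the score $(A-\langle\mathbf w,\mathbf v\rangle)/\sqrt3$. This score must also be positive, so $A>\tau\sqrt{K-1}$. Consequently some training example of group $K$ has
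$$
\alpha_{\mathbf f}\ge A/n_0>0\qquad\text{and margin}\qquad\frac{A-\langle\mathbf w,\mathbf v\rangle+\alpha_{\mathbf f}}{\sqrt3}>\frac{\kappa\tau}{\sqrt3}.\tag{11}
$$

*Item 1.* Each group is represented, so $s_j^++s_j^-\ge\delta_K$, and (10) gives $\tau\ge\delta_K$. By complementary slackness, the margin in (11) equals $\delta_K$. This contradicts $\kappa\ge6$.

*A common step for items 2 and 3.* Here $a_j^\pm=\omega_jn_j^\pm\rho_j^\pm$, where $-\rho_j^\pm\in\partial\ell(s_j^\pm)$. By (10), $s_j^->0$ implies $3a_j^+<5a_j^-$. Since $n_j^+\ge5n_j^-$, we get
$$\rho_j^+<\rho_j^-/3\le|\ell'(0)|/3.$$
For each of the three losses this forces $s_j^+\ge2/3$. Hence $\tau\ge\sqrt5/3$.

*Item 2.* The margin in (11) now exceeds one. Both losses are flat there, so $\alpha_{\mathbf f}=0$, a contradiction.

*Item 3.* For $s\ge0$, the logistic loss satisfies $e^{-s}/2\le|\ell'(s)|\le e^{-s}$. So (11) gives
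$$A\le n_0\alpha_{\mathbf f}\le\omega_Kn_0^2\,e^{-\kappa\tau/\sqrt3}/\sqrt3.$$
In particular $\omega_K>0$. Let $j$ attain $\tau$. Then $s_j^\pm\le\tau$, and (10) gives
$$\tfrac12\,\omega_jn_0e^{-\tau}\le a_j^++a_j^-\le2\sqrt5\,A/\sqrt{K-1}.$$
Combining the last two displays, and using $\kappa\ge6$ and $\tau\ge\sqrt5/3$,
$$
\frac{\omega_j}{\omega_K}\le\frac{4\sqrt5}{\sqrt3\,\kappa}\,e^{-\tau(\kappa/\sqrt3-1)}<e^{-\kappa/4}.
$$
This contradicts the assumption on the weights. ∎

### E.2 Proof of Proposition 2

*Upper bound.* Give each group a voter with a vector $\mathbf w_g$, initially zero, and a weight, initially one. On input $\mathbf x$, it votes $\operatorname{sign}(\mathbf w_g^T\mathbf x)$ if $|\mathbf w_g^T\mathbf x|\ge1/2$, and otherwise abstains. Predict by weighted majority, with ties going to $+1$.

While some training example is misclassified, select the first one. Let $h$ be its group and $\mathbf z=y\mathbf x$. Then:

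- multiply the weights of the correct voters by $3/2$, and those of the wrong voters by $1/2$;
- add $\mathbf z/2$ to $\mathbf w_g$ for every wrong voter $g$, and for $g=h$ if voter $h$ abstained.

Let $\mathbf u_g$ attain $\hat B_g:=V_S(\mathbf e_g)$. At each update of $\mathbf w_g$ we have $\langle\mathbf u_g-\mathbf w_g,\mathbf z\rangle\ge1/2$, so $\|\mathbf w_g-\mathbf u_g\|^2$ falls by at least $1/4$. Thus $\mathbf w_g$ is updated at most $4\hat B_g$ times.

The total weight never increases, because on a mistake the wrong voters weigh at least as much as the correct ones. If voter $g$ is correct at $r_g$ selections, then $(3/2)^{r_g}2^{-4\hat B_g}\le K$. Hence $r_g\le7\hat B_g+3\log K$.

Every selection from group $g$ either updates $\mathbf w_g$ or counts toward $r_g$. So there are at most $11\hat B_g+3\log K$ such selections. Deleting examples that are never selected does not change the run, and Lemma 2 gives the bound.

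*Lower bound.* This is the standard shattering argument. Let $s=\lfloor B_g\rfloor\ge B_g/2$ and $p=\min\{1,s/(10n_g)\}$. Draw uniform signs $\sigma_1,\dots,\sigma_s$. With probability $p$, group $g$ produces $(\mathbf e_j,\sigma_j)$ for a uniform $j\in[s]$. All other examples, in all groups, equal $(\mathbf e_0,+1)$. Then
$$V_{\mathcal D}(\boldsymbol\delta)\le s\delta_g^2+\max_h\delta_h^2\le2V(\boldsymbol\delta).$$

Each $\mathbf e_j$ is unobserved with probability at least $0.9$. So the contribution of these points to $\mathcal R_g$ has mean at least $0.45p$. It never exceeds $p$, and it therefore exceeds $p/10$ with probability at least $0.35/0.9>1/3$. The same holds for some fixed choice of signs. ∎
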